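# Optimal Randomized Information Sharing in Greedy Submodular Maximization

Claude

*Autonomous unpublished manuscript*

***Abstract*— Agents who jointly maximize a monotone submodular function are divided into cliques, and each clique may pass one of its decisions to all later cliques. Grimsman, Hespanha and Marden gave an efficiency bound for this model and identified a greedy strategy as optimal. We show that randomization surpasses their bound without sharing more decisions. For an explicit quantity $\Gamma$ depending only on the clique sizes, the best expected efficiency lies between $(1-3\Gamma^{1/3})\Gamma$ and $\Gamma$ whenever $\Gamma<4/9$. Here the agents have common randomness and the instance is fixed in advance. For $\omega$ cliques of size $\omega$, with $\omega$ large, the improvement exceeds 61%. We also find the exact deterministic optimum when the last clique has at least two agents, which corrects the earlier formula for cliques of unequal size.**

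## I. Introduction

Sensor placement, task allocation and many other coordination problems ask a team of agents to maximize an objective with diminishing returns. If the agents decide in sequence and each sees all earlier decisions, the greedy rule secures half of the optimum [1]. This guarantee deteriorates when decisions are hidden, at a rate governed by the graph of who observes whom [2], [3].

Grimsman, Hespanha and Marden [4] showed that some of the loss can be recovered when cliques of agents choose which of their decisions to announce. Later work considered messages that enlarge the recipients' action sets [5]. To our knowledge, Theorem 2 of [4] remains the best result for the clique model. It leaves two questions.

– *Randomized strategies:* Can the agents do better by randomizing what they select and what they share, and by how much?

– *Unequal cliques:* An adversary can leave a clique idle. Does the formula of [4] account for this?

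Theorem 2 below answers the first question up to a factor that tends to 1 as the efficiency tends to 0. Theorem 3 answers the second in the negative and gives the correct value when the last clique has at least two agents. Both upper bounds hold for agents who know the entire objective and have unlimited computing power.

Several ingredients have precedents. Choosing at random among good candidates is used in [6], and randomization is known to help non-interacting players in matching [7]. Hiding each player's useful element among look-alikes appears in [8]. Our hard objective uses Otto's acyclic groups [9], [10], a minimization over supersets in the style of Hrushovski [11], and a truncation in the style of Balcan and Harvey [12]. The deterministic upper bound adapts the subspace-hiding idea of [13].

## II. Model

### A. Agents and cliques

Let $S$ be finite and let $f:2^S\to\mathbb R_{\ge0}$ be normalized, monotone and submodular. Write $\Delta(A|B)=f(A\cup B)-f(B)$ and $t_+=\max\{t,0\}$. Agents $1,\dots,n$ decide in order. Agent $i$ selects $x_i$ from a nonempty action set $X_i\subseteq2^S$, and a profile has value $f(x)=f(\bigcup_i x_i)$. The agents are partitioned into consecutive cliques $\mathcal C=(C_1,\dots,C_m)$.

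### B. Strategies

A *selection strategy* for $i\in C_j$ chooses $x_i$ from $f$, $X_i$, the earlier decisions in $C_j$, and the messages $z_1,\dots,z_{j-1}$. The agent may know who made each decision it sees. An *information strategy* for $C_j$ chooses a message $z_j\in\{x_i\}_{i\in C_j}$ from $f$, the action sets and decisions of $C_j$, and the earlier messages.

In the greedy pair $\{I^M,\pi^M\}$ of [4], each agent maximizes its marginal contribution given what it sees. Each clique then shares the decision whose contribution was largest.

A *randomized strategy* is a distribution over deterministic strategy profiles. The instance does not depend on its outcome.

### C. Efficiency

The efficiency of a strategy is
$$\inf_{f,X}\ \frac{\mathbb E f(x)}{f(x^{\rm opt})}.\tag{1}$$
Let $\gamma_{\rm det}(\mathcal C)$ and $\gamma_{\rm rand}(\mathcal C)$ be the suprema of (1) over deterministic and randomized strategies. The benchmark is the following.

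**Theorem 1** (Grimsman et al., 2018 [4]): If every clique has at least two agents, then
$$\gamma_{\rm det}(\mathcal C)\le\frac1{2+\sum_{i=1}^{m-1}\prod_{j=1}^i(1-1/|C_j|)}.\tag{2}$$

It is also asserted in [4] that the greedy pair attains (2). We return to that assertion in Section IV.

## III. The Benefit of Randomization

For $d\in\mathbb R^n_{\ge0}$ and $i\in C_j$, define
$$L_i(d)=\sum_{k<j}\max_{l\in C_k}d_l+\sum_{l\in C_j,\ l<i}d_l.\tag{3}$$
Call $(d,F)$ *admissible* if $d\ne0$ and $F>L_i(d)$ for all $i$, and let
$$\Gamma=\Gamma(\mathcal C)=\inf_{(d,F)\text{ admissible}}\ \frac{F+\sum_i\dfrac{d_i^2}{2(F-L_i(d))}}{\sum_i d_i}.\tag{4}$$
The numerator is at least $\sqrt{2\sum_i d_i^2}$, so $\Gamma>0$.

**Theorem 2:** For every partition with $\Gamma<4/9$,
$$(1-3\Gamma^{1/3})\,\Gamma\ \le\ \gamma_{\rm rand}(\mathcal C)\ \le\ \Gamma.\tag{5}$$

We discuss the result before proving it. In (4), $d_i$ is the value of agent $i$'s one useful action. Its other actions are decoys, which draw mostly on a common pool of value $F$. The agent sees at most $L_i(d)$ of this pool. The unseen remainder conceals the useful action, and the $i$th summand is the value that the agent can still recover.

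Section IV shows that $\Gamma\to0$ along every sequence of partitions on which the deterministic efficiency tends to 0. Thus (5) is asymptotically exact along all such sequences. Equal cliques illustrate the gain.

**Corollary 1:** Let all cliques have size $\omega$, with $\omega\to\infty$ and $m/\omega\to\tau\in(0,\infty)$. Then $\liminf\omega\gamma_{\rm rand}\ge c(\tau)$, where $c(\tau)>1$ solves
$$\ln\frac c{c-1}+\frac2{c(c-1)}=\tau.\tag{6}$$

In comparison, $\omega$ times the bound (2) tends to $1/(1-e^{-\tau})$. This number solves (6) with the second term deleted, so it is smaller for every $\tau$. At $\tau=1$ it is below $1.582$, whereas $c(1)>2.55$.

The strategy behind (5) shares the decision of a random speaker, drawn without looking at $f$. By contrast, a fixed speaker combined with greedy selection gives no benefit [4, Corollary 1].

### A. Proof for Theorem 2

#### 1) Upper Bound

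Take an admissible pair whose ratio in (4) is below $4/9$. Put $s_i=F-L_i(d)$ and $e_i=d_i^2/(2s_i)$.

Set to zero every $d_i$ with $e_i\ge4d_i/9$. Some entry survives, and the ratio does not increase: the deleted terms have a larger ratio, and the remaining $e_i$ can only fall. Then raise the zero entries slightly. At an arbitrarily small cost, we may therefore assume
$$d_i>0,\qquad e_i\le 4d_i/9\qquad\text{for all }i.$$
In particular $d_i\le s_i$. Fix $\varepsilon>0$ and an integer $K\ge\max\{n+1,\,2\sum_i d_i/\varepsilon\}$.

Since the agents know $f$, we need many overlapping instances inside a single objective. We use the following known result, which gives finite acyclic covers of the group $\mathbb Z_2^E$.

**Lemma 1** ([9]; see [10, Section 3.1] for the hypergraph form): For every finite set $E$ and integer $K'$, there is a finite group $G$ generated by distinct involutions indexed by $E$, with the following properties. Here $G[\alpha]$ is the subgroup generated by $\alpha\subseteq E$.

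- (a) A homomorphism $G\to\mathbb Z_2^E$ sends each generator to its unit vector.
- (b) $G[\alpha]\cap G[\beta]=G[\alpha\cap\beta]$ for all $\alpha,\beta$.
- (c) In the hypergraph with hyperedges $[g]=\{(\alpha,gG[\alpha]):\alpha\subseteq E\}$, the traces of the hyperedges on any set of at most $K'$ vertices admit a join tree.

We use (c) by rooting the join tree. For any such vertex set and any $g$, this gives distinct $g_1=g,g_2,\dots,g_r$ whose hyperedges cover the set. For each $t>1$, those vertices of the set that lie in $[g_t]$ and have already appeared all lie in one earlier hyperedge.

*The instances.* Give the agents disjoint sets of *options* $\Omega_i\cong\mathbb Z_2^{t_i}$, with $t_i\ge1$. A *view* of $i\in C_j$ consists of:

- all of $\Omega_i$;
- one option of each predecessor of $i$ in $C_j$;
- one option of one agent in each earlier clique.

The number of views of $i$ depends only on $t_1,\dots,t_{i-1}$. Choose the $t_i$ successively so that this number is at most $\varepsilon|\Omega_i|$.

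Let $E$ contain one generator for each agent $i$, each view of $i$, and each coordinate of $\Omega_i$. Apply Lemma 1 with $K'=K+K^2+nK$. By (a), a homomorphism $\theta:G\to\prod_i\Omega_i$ sends each generator to the unit vector of its coordinate.

For an option $v$, let $\alpha_v$ be the set of generators whose view contains $v$, and put $v^g=(v,gG[\alpha_v])$. The ground set $S$ consists of these *elements* $v^g$ together with the members of $G$. In *instance* $g$, agent $i$ selects one element of the *block*
$$X_i^g=\{v^g:v\in\Omega_i\}.$$
We call $\theta_i(g)^g$ its *useful* element. Three properties hold.

(P1) *Distinct blocks share at most one element.* For distinct $v,v'\in\Omega_i$, the set $\alpha_i=\alpha_v\cap\alpha_{v'}$ consists of the generators of agent $i$. By (b), $v^g$ and $(v')^g$ determine $gG[\alpha_i]$, which determines the block.

(P2) *If $g\ne h$, the options $v$ with $v^g=v^h$ lie in one view.* By (b), $g^{-1}h\in G[\bigcap\alpha_v]$, where the intersection is over those options. The intersection is therefore nonempty.

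(P3) *For uniform $g$ and a fixed view of $i$, the option $\theta_i(g)$ is uniform given the elements $v^g$ of that view.* Right multiplication by the view's generators fixes these elements and flips the coordinates of $\theta_i(g)$.

*The objective.* Consider a block $y$ of agent $i$, and drop the subscripts from $d_i,e_i,s_i$. For $A\subseteq y$ and a set $\Theta$ of instances having $y$ as a block, define
$$J_y(A,\Theta)=\begin{cases}\psi(A):=\sum_{u=0}^{|A|-1}(d-ue)_+,&\Theta=\emptyset,\\[2pt] \rho_g(A):=\min\{d,\ e|A|+d\,\mathbf 1[\theta_i(g)^g\in A]\},&\Theta=\{g\},\\[2pt] d-(|\Theta|-1)s,&|\Theta|\ge2.\end{cases}\tag{7}$$

With $t=|A|$, we have
$$\psi(A)+d-2\min\{d,te\}\le s.\tag{8}$$
Indeed, $s=d^2/(2e)$. If $te\le d$, the left side equals
$$d+t(d-3e/2)-et^2/2\le s-d/2+9e/8\le s.$$
Otherwise it is at most $\sum_{u\ge1}(d-ue)_+\le s$.

The function $J_y$ is submodular in $A\sqcup\Theta$, as the three kinds of second differences show.

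- *Two elements.* Each case of (7) is submodular in $A$.
- *An element and an instance.* An element's marginal is $(d-te)_+$ in the first case. It lies between $0$ and $d-\rho_g(A)\le(d-te)_+$ in the second, and is $0$ in the third.
- *Two instances.* At $\Theta=\emptyset$ we need $\psi+d-s\le\rho_g+\rho_h$, which follows from (8). At $|\Theta|=1$ we need $\rho_g\le d$. For larger $\Theta$ equality holds.

The same inequalities show that adding an instance lowers $J_y$ by at most $s$.

For $T\subseteq S$, let $\Theta_y(T)$ be the instances in $T$ having $y$ as a block. Write $d_a$ and $d_y$ for the value $d_i$ of the agent owning an element $a$ or a block $y$. Define
$$\delta(T)=F|T\cap G|+\sum_{a\in T\setminus G}d_a+\sum_y\Big(J_y(T\cap y,\Theta_y(T))-d_y|T\cap y|\Big).\tag{9}$$
This function is submodular, and $\delta(\emptyset)=0$.

**Lemma 2:** If $|T|\le K$, then $\delta(T)\ge0$. If $T$ also contains all useful elements of some instance $g$, then $\delta(T)\ge\sum_i d_i$.

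*Proof:* A block contributes to (9) only if it contains two elements of $T$ or belongs to an instance in $T$. These blocks and the members of $T$ number at most $K'$. They correspond to hypergraph vertices with $\alpha=\alpha_i$, $\alpha_v$ or $\emptyset$. Take the sequence $g_1,\dots,g_r$ for this vertex set, starting at $g$ (arbitrary for the first claim).

Let $\delta_t$ be (9) restricted to the instances $g_1,\dots,g_t$ and to their elements and blocks. Then $\delta_r=\delta(T)$. Also, $\delta_1$ is either a sum of $\psi$-terms or $F$ plus a sum of $\rho_g$-terms, one for each agent. It satisfies both claimed bounds, so it suffices to show $\delta_t\ge\delta_{t-1}$.

Call a block of $g_t$, or an element of $T$ in such a block, *old* if it occurs in an earlier instance of the sequence. All old elements occur in a single earlier instance $h$. By (P1), a new block has at most one old element.

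Suppose $g_t\notin T$. Old blocks cause no change. A new block $y$, together with its new elements, adds $\psi(T\cap y)$, less $d_y$ if it has an old element. This is nonnegative.

Suppose $g_t\in T$. The first term of (9) grows by $F$. An old block of agent $l$ loses at most $s_l$. A new block of agent $l$, together with its new elements, loses at most $d_l$, and only if it has an old element.

In this case all blocks of $g_t$ belong to the chosen vertex set, so the old blocks also occur in $h$. By (P2), all losses come from a single view, say of agent $i$. They total at most $s_i+L_i(d)=F$. ∎

Now define
$$f(A)=\min\Big\{\sum_i d_i,\ \min_{T\supseteq A,\ |T|\le K}\big(\delta(T)+\varepsilon|T|\big)\Big\},$$
where an empty minimum is $+\infty$. This function is monotone, and it is normalized by Lemma 2.

To check submodularity, take $A,B\subseteq S$. If $f(A)$ or $f(B)$ equals $\sum_i d_i$, monotonicity gives the required inequality. Otherwise, by Lemma 2, their minimizers $T,T'$ have size at most $K/2$. Then $T\cup T'$ and $T\cap T'$ are feasible for $A\cup B$ and $A\cap B$, and submodularity of $\delta$ applies.

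*The bound.* By Lemma 2, every instance has optimum $\sum_i d_i$. In instance $g$, taking $T$ to consist of $g$ and the decisions gives
$$f(x)\le F+\sum_i e_i+\sum_i d_i\,\mathbf 1[x_i\text{ is useful}]+\varepsilon(n+1).$$

Fix a deterministic strategy and draw $g$ uniformly. Agent $i$'s input consists of the elements of one of its views. By (P3), on each fixed view its rule returns the useful element with probability at most $1/|\Omega_i|$. A union bound over the views shows that $x_i$ is useful with probability at most $\varepsilon$.

Averaging extends this estimate to randomized strategies. Hence some instance has efficiency at most $(F+\sum_i e_i)/\sum_i d_i+O(\varepsilon)$. Letting $\varepsilon\to0$ and taking the infimum over $(d,F)$ proves the upper bound.

#### 2) Lower Bound

We may assume $\eta:=\Gamma^{1/3}<1/3$. Given weights $\mu_i\ge0$, define for $i\in C_j$
$$\lambda_i=\sum_{l\in C_j,\ l>i}\mu_l,\qquad P_j=1+\eta-\sum_{l\in C_1\cup\dots\cup C_j}\mu_l.$$

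**Lemma 3:** There are $\mu_i\in[0,\Gamma^2/2]$ and $b_i\in[0,\Gamma]$ such that $\sum_i\mu_i\le1$ and, for all $i$ and $j$,
$$\sum_{l\in C_j}\mu_l\le\Gamma,\qquad\sum_{l\in C_j}b_l\le P_j,\qquad\lambda_i+\sqrt{2\mu_i}\ge\Gamma-b_i.$$

*Proof:* Consider the convex function $F+\sum_i d_i^2/(2s_i)-\Gamma\sum_i d_i$ on $d\ge0$, $s>0$, $F\in\mathbb R$. By (4), it is nonnegative under the convex constraints $L_i(d)+s_i\le F$. Slater's condition holds, so there are multipliers $\bar\mu_i\ge0$ making the Lagrangian nonnegative. Minimizing over $F$ and $s$ gives $\sum_i\bar\mu_i=1$ and
$$\sum_i\sqrt{2\bar\mu_i}\,d_i+\sum_i\bar\mu_iL_i(d)\ge\Gamma\sum_i d_i\qquad\text{for all }d\ge0.$$

Define $\bar\lambda_i$ from $\bar\mu$, and let $b_i=(\Gamma-\bar\lambda_i-\sqrt{2\bar\mu_i})_+$. Taking $d$ to be the indicator of $\{i\in C_j:b_i>0\}$ shows that $\sum_{i\in C_j}b_i$ is at most the $\bar\mu$-weight of the cliques after $C_j$.

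Working backward through each clique, set $\mu_i=\frac12(\Gamma-b_i-\lambda_i)_+^2$. The map $t\mapsto t+\frac12(\Gamma-b_i-t)_+^2$ is nondecreasing for $t\ge0$. It fixes $\Gamma$ and sends $\bar\lambda_i$ to at most $\bar\lambda_i+\bar\mu_i$. Induction gives
$$\lambda_i+\mu_i\le\min\{\Gamma,\ \bar\lambda_i+\bar\mu_i\}.$$
So the $\mu$-weight of each clique is at most $\Gamma$ and at most its $\bar\mu$-weight. All the claims follow. ∎

*The list rule.* This selection rule has parameters $\lambda,\mu\ge0$ and probabilities $p_1,\dots,p_k$. An agent who has observed the set $B$ successively computes
$$a_u\in\arg\max_{a\in X_i}\ \big[\lambda p_u\Delta(a|B)+\mu\Delta(a|B\cup a_1\cup\dots\cup a_{u-1})\big],\tag{10}$$
with ties broken by a fixed order. It then selects $a_u$ with probability $p_u$. Write $A=a_1\cup\dots\cup a_k$.

**Lemma 4:** For every $W\supseteq B$ and $o\in X_i$,
$$(\lambda+\mu k)\Delta(o|W)\le\lambda\sum_u p_u\Delta(a_u|B)+\mu\Delta(A|B)+\mu\sum_u(k-u)\Delta(a_u|W).$$

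*Proof:* By submodularity and monotonicity, the score of $o$ at step $u$ of (10) is at least
$$(\lambda p_u+\mu)\Delta(o|W)-\mu\sum_{t<u}\Delta(a_t|W).$$
The score of $a_u$ is no smaller. Sum over $u$. ∎

*The strategy.* Independently for each clique, make $i\in C_j$ its *speaker* with probability $q_i=b_i/P_j\le\eta^2$. With the remaining probability there is no speaker, and the clique's message is ignored. The list of speakers is the only common randomness used.

Let $Z_j$ be the union of the speakers' decisions before $C_j$, and let $Z=Z_{m+1}$. For $i\in C_j$, let $B_i$ be the union of $Z_j$ and the earlier decisions in $C_j$.

The speaker maximizes $\Delta(\cdot|Z_j)$, with fixed tie-breaking, and its decision is shared. Every other agent uses the list rule with $B_i,\lambda_i,\mu_i$ and its own coins. Its list length $k=k_i$ and probabilities satisfy
$$p_u\ge\mu_i(k-u),\qquad\mu_i\le\eta^2p_u,\qquad\mu_ik\ge(1-\eta)\sqrt{2\mu_i}.\tag{11}$$

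Such parameters exist. If $\mu_i=0$, take $k=1$. Otherwise let $\kappa=\sqrt{2/\mu_i}\ge2/\Gamma$ and $k=\lceil(1-\eta)\kappa\rceil\le\kappa$. The numbers $\mu_i(k-u)$ sum to $k(k-1)/\kappa^2\le1-\eta$. Spread the remaining mass equally to obtain the $p_u$. Then $p_u\ge\eta/\kappa\ge\mu_i/\eta^2$.

*The analysis.* Let $Y_j$ be the union of the decisions of $C_j$. Let $Y$ be the union over all cliques, and $Y_{-j}$ the union over all cliques except $C_j$. Given the speakers, the sets $Z_j$ are fixed, so the cliques run independently.

Let $A_i$ be the union of agent $i$'s list, with $A_i=\emptyset$ for speakers. Define
$$Q=\sum_i\mu_if(B_i\cup A_i)+P_mf(Z),\qquad H=\sum_j\Delta(Y_j|Z\cup Y_{-j}).$$
We bound $\mathbb E[Q+H]$ from both sides.

For $i\in C_j$, put $W_i=Z\cup Y_{-j}\cup B_i$. Expanding into marginal contributions gives
$$Q+H=\sum_i\big[\lambda_i\Delta(x_i|B_i)+\mu_i\Delta(A_i|B_i)+\Delta(x_i|W_i)\big]+\sum_jP_j\Delta(Z_{j+1}|Z_j).\tag{12}$$

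Let $o$ be an optimal profile. A non-speaker's coins are independent of $(B_i,W_i)$. By Lemmas 3 and 4 and (11), its bracket in (12) has conditional expectation at least $(1-\eta)(\Gamma-b_i)\Delta(o_i|W_i)$. The speaker of $C_j$ is drawn independently of $Z_j$, so
$$P_j\,\mathbb E\Delta(Z_{j+1}|Z_j)\ge\sum_{i\in C_j}b_i\,\mathbb E\Delta(o_i|Z_j).$$

Write $o_{<i}=\bigcup_{l<i}o_l$, and set
$$w_i=\Delta(o_i|o_{<i}),\qquad r_i=w_i-\Delta(o_i|Y\cup o_{<i})\ge0.$$
Then $\sum_i w_i=f(o)$ and $\sum_i r_i\le f(Y)$. Both $\Delta(o_i|W_i)$ and $\Delta(o_i|Z_j)$ are at least $w_i-r_i$.

The total coefficient of $w_i-r_i$ in these bounds is
$$b_i+(1-\eta)(\Gamma-b_i)\,\mathbf 1[i\text{ is not a speaker}].$$
It never exceeds $\Gamma$, and its mean is at least $(1-\eta)(1-\eta^2)\Gamma$. Since $w_i$ is not random,
$$\mathbb E[Q+H]\ge(1-\eta)(1-\eta^2)\Gamma f(o)-\Gamma\,\mathbb Ef(Y).\tag{13}$$

For the other side, form a set $R$ by including each clique independently with probability $\eta$. Put
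$$U=Z\cup\bigcup_{k\in R}Y_k,\qquad U_j=Z\cup\bigcup_{k\in R\setminus\{j\}}Y_k,\qquad H'=\sum_j\Delta(Y_j|U_j).$$
Submodularity gives
$$f(U)\ge\sum_{j\in R}\Delta(Y_j|U_j),\qquad f(Y)-f(U)\ge\sum_{j\notin R}\Delta(Y_j|Z\cup Y_{-j}).$$
Each summand is independent of whether $j\in R$. Hence
$$\mathbb Ef(U)\ge\eta\,\mathbb EH',\qquad\mathbb Ef(Y)\ge\mathbb Ef(U)+(1-\eta)\mathbb EH.\tag{14}$$

For $i\in C_j$,
$$f(B_i\cup A_i)\le f(U)+\Delta(Y_j|U_j)+\sum_u\Delta(a_u|U_j\cup B_i).$$
By (11) and independence, $\mu_i$ times the last sum has expectation at most $\eta^2\,\mathbb E\Delta(x_i|U_j\cup B_i)$. Over $i\in C_j$, these bounds add up to $\eta^2\,\mathbb E\Delta(Y_j|U_j)$.

The weights in $Q$ total $1+\eta$, and each clique has $\mu$-weight at most $\eta^3$. Using $f(Z)\le f(U)$ and (14), we obtain
$$\mathbb EQ\le(1+\eta)\mathbb Ef(U)+(\eta^3+\eta^2)\mathbb EH'\le(1+\eta)^2\,\mathbb Ef(U).$$
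Since $(1+\eta)^2(1-\eta)\ge1$, (14) now gives $\mathbb E[Q+H]\le(1+\eta)^2\,\mathbb Ef(Y)$. Together with (13),
$$\frac{\mathbb Ef(Y)}{f(o)}\ge\frac{(1-\eta)(1-\eta^2)}{(1+\eta)^2+\eta^3}\,\Gamma\ge(1-3\eta)\Gamma.\qquad∎$$

### B. Proof for Corollary 1

Taking $d_i=1$ and $F=2(m+\omega)$ in (4) shows that $\Gamma\to0$. By Theorem 2, it suffices to prove $\Gamma\ge c/\omega$ for each fixed $c\in(1,c(\tau))$ and all large $\omega$.

Define new weights backward from agent $n$. Let $M_j$ be the total weight of the cliques after $C_j$, and put $y_j=c-M_j$. For $i\in C_j$, set $h_i=y_j/\omega-\lambda_i$ and $\mu_i=h_i^2/2$.

Within a clique, $h$ follows the map $h\mapsto h-h^2/2$. So $1/h$ grows by $1/2+O(1/\omega)$ per agent. Uniformly for $y_j\in[c-1,c]$, the weight of $C_j$ is therefore
$$\frac{y_j^2}{\omega(y_j+2)}+O(\omega^{-2}).$$
Thus $\Phi(y)=\ln y-2/y$ falls by $1/\omega+O(\omega^{-2})$ per clique. By (6), $\Phi(c)-\Phi(c-1)>\tau$. For large $\omega$, it follows that $y$ stays above $c-1$, and so $\sum_i\mu_i\le1$.

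For an admissible pair with $s_i=F-L_i(d)$, the numerator in (4) is then at least
$$\sum_i\Big[\mu_iL_i(d)+\mu_is_i+\frac{d_i^2}{2s_i}\Big]\ge\sum_j\sum_{i\in C_j}\Big(\lambda_i+\frac{M_j}\omega+h_i\Big)d_i=\frac c\omega\sum_i d_i.$$
Here each maximum in (3) was bounded below by the average. ∎

## IV. Optimal Deterministic Strategy

Define $V=V_1$ by $V_{m+1}=0$ and
$$V_j=\max\Big\{V_{j+1},\ 1+\Big(1-\frac1{|C_j|}\Big)V_{j+1}\Big\}.\tag{15}$$

**Theorem 3:** The greedy pair has efficiency at least $1/(1+V)$. If $|C_m|\ge2$, then
$$\gamma_{\rm det}(\mathcal C)=\frac1{1+V}.$$

The expression in (2) results from always taking the second entry in (15). This is correct for nonincreasing clique sizes, because then $V_{j+1}\le|C_j|$. The first entry corresponds to leaving $C_j$ idle, and it can be the larger one.

For sizes $(2,3,3,2)$, the optimum is $9/28$, while (2) gives $18/55$. For $t$ cliques of size 2 followed by $t$ cliques of size $t$, the optimum is $O(1/t)$, while (2) is at least $1/4$. So the equality asserted in [4] fails in general, and Theorem 3 sharpens (2) by an unbounded factor. Theorem 3 of [4], stated there without proof, involves a linear program whose value in the present setting is $V$.

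We also show below that
$$\Gamma\le(1+\sqrt2)/V.\tag{16}$$
Hence Theorem 2 applies whenever $V\ge6$, and $\Gamma\to0$ whenever $\gamma_{\rm det}\to0$. Randomization helps in small systems as well.

**Proposition 1:** Suppose that all cliques have at least two agents and $V>3/2$. Let $V'$ be obtained from (15) by starting at $V'_m=1-2^{-|C_m|}$. Then
$$\gamma_{\rm rand}(\mathcal C)\ge\frac1{1+\max\{V',3/2\}}>\gamma_{\rm det}(\mathcal C).$$

For the running example $(2,3,2)$ of [4], this raises the guarantee from $6/17$ to $4/11$.

### A. Proof for Theorem 3

Suppose $0\le D_j\le\sigma_j$ and $\sigma_{j+1}\le\sigma_j-D_j/|C_j|$. Checking the endpoints $D_j=0$ and $D_j=\sigma_j$ gives
$$D_j+V_{j+1}\sigma_{j+1}\le V_j\sigma_j.\tag{17}$$
Equality is attainable at one of the endpoints. Starting from $\sigma_1=1$, we thus obtain rationals $D_j^*\ge0$ with
$$\sum_jD_j^*=V,\qquad D_j^*+\sum_{k<j}D_k^*/|C_k|\le1\quad\text{for all }j.\tag{18}$$
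For $d_i=D_j^*/|C_j|$ with $i\in C_j$, these give $L_i(d)\le1$ and $\sum_i d_i^2\le1$. Taking $F=1+1/\sqrt2$ in (4) proves (16).

#### 1) Upper Bound

For $j<m$, put $d_i=tD_j^*/|C_j|$ on $C_j$. Give the first agent of $C_m$ the value $d_i=tD_m^*$ and the others $0$. Choose the positive integer $t$ so that all $d_i$ are integers. By (18), $L_i(d)+d_i\le t$.

Let $\mathbb F$ be a finite field and $\ell=t+1+tV$. The ground set consists of the vectors of $\mathbb F^\ell$, each tagged with an agent and a bit. Let $f$ be the rank of the underlying vectors.

Draw a uniform $\ell\times(t+1)$ matrix $\Lambda$. Each agent with $d_i>0$ receives two actions, tagged with opposite bits in random order:

- a *common* action of $d_i$ vectors $\Lambda u$, with independent uniform $u$;
- a *private* action of $d_i$ independent uniform vectors.

Agent $n$ has a single action, the columns of $\Lambda$. All remaining agents have only the empty action. Single actions count as common.

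As $|\mathbb F|\to\infty$, the optimum is $\ell$ with probability $1-o(1)$. If all agents choose common actions, then $f(x)\le t+1$. We show that, for any deterministic strategy, this happens with probability at least $2^{-n}-o(1)$.

Fix $i$ with $d_i>0$. Let $\mathcal E$ be the event that all earlier agents choose common actions and that the earlier messages come from a prescribed list of agents. This event depends only on $\Lambda$ and the draws for earlier agents.

On $\mathcal E$, agent $i$'s input consists of its own two actions and a fixed list of common actions. It contains at most $t$ vectors of the form $\Lambda u$. Let $\chi$ indicate that the agent's rule, applied to this input, returns the action bearing the common tag.

Replace the agent's own common vectors by independent uniform vectors, one at a time. Consider the step replacing $\Lambda u$. Condition on the tags, on the other input vectors, and on the at most $t-1$ coefficient vectors belonging to them. Then $\chi=h(\Lambda u)$ for a fixed function $h:\mathbb F^\ell\to\{0,1\}$, with mean $\bar h$.

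Two independent coefficient vectors $u,u'$ are linearly independent modulo the conditioned ones, except with probability at most $2/|\mathbb F|$. When they are, $\Lambda u$ and $\Lambda u'$ are independent and uniform. Therefore
$$\mathbb E\big(\mathbb E_u h(\Lambda u)-\bar h\big)^2\le2/|\mathbb F|.$$
The vector $u$ is independent of $\mathcal E$, $\Lambda$ and the conditioned data jointly. So this step changes $\mathbb E[\mathbf 1_{\mathcal E}\chi]$ by at most $\sqrt{2/|\mathbb F|}$.

After all replacements, the agent's two actions are exchangeable and independent of everything earlier. The expectation is then $\Pr(\mathcal E)/2$. The number of prescribed lists does not depend on $\mathbb F$, so summing over them and inducting on $i$ proves the claim.

Some instance therefore has efficiency at most $(t+1)/(t+1+tV)$. Let $t\to\infty$.

#### 2) Lower Bound

Run the greedy pair. Let $Z_j$ now be the union of all messages before $C_j$, and define $B_i$, $Y_j$ and $Y$ as before. Put $D_j=\Delta(Y_j|Z_j)$ and $\sigma_j=f(Y)-f(Z_j)$, so that $D_j\le\sigma_j$. The next two estimates are those of [4].

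The shared decision has the largest of $|C_j|$ marginal contributions summing to $D_j$. Hence $\sigma_{j+1}\le\sigma_j-D_j/|C_j|$. Greedy selection gives
$$f(o)\le f(Y)+\sum_i\Delta(o_i|B_i)\le f(Y)+\sum_jD_j.$$
By (17), $\sum_jD_j\le V\sigma_1=Vf(Y)$. ∎

### B. Proof for Proposition 1

Use the greedy pair before $C_m$. An agent of $C_m$ with $r$ successors uses the list rule with
$$\lambda_i=1-2^{-r},\qquad\mu_i=2^{-r-1},\qquad p=(2/3,1/3).$$

Let $W_i$ be the union of all earlier decisions, and let $s_i=f(W_i)-f(B_i)$, with $s_{n+1}$ its value after the last decision. Then
$$\Delta(A_i|B_i)\le s_i+\Delta(a_1|W_i)+\Delta(a_2|W_i),\qquad\Delta(x_i|B_i)=\Delta(x_i|W_i)+s_i-s_{i+1}.$$
Since $\lambda_i+2\mu_i=1$ and $\lambda_i+3\mu_i\le3/2$, Lemma 4 yields
$$\mathbb E\Delta(o_i|W_i)\le\mathbb E\big[(\lambda_i+\mu_i)s_i-\lambda_is_{i+1}+\tfrac32\Delta(x_i|W_i)\big].$$

Put $\sigma_j=f(Y_{-m})-f(Z_j)$. Because $\lambda_i=\lambda_{i+1}+\mu_{i+1}$ within $C_m$ and $\lambda_n=0$, the right sides sum to $V'_m\sigma_m+\frac32\mathbb E\Delta(Y_m|Y_{-m})$. Applying (17) with $V'$ to the earlier cliques gives
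$$f(o)\le\mathbb E\big[f(Y)+V'f(Y_{-m})+\tfrac32\Delta(Y_m|Y_{-m})\big]\le\big(1+\max\{V',\tfrac32\}\big)\mathbb Ef(Y).$$
Finally, (15) is strictly increasing in $V_{j+1}$ when $|C_j|\ge2$, so $V'<V$. ∎

## V. Conclusion

We have determined the best randomized efficiency of the clique-sharing model asymptotically, as the efficiency tends to zero. We have also found the exact deterministic efficiency when the last clique has at least two agents. Randomization improves on the earlier bound by a constant factor when equal cliques are large and comparable in number to their size. The exact randomized value for a fixed partition remains open, as does the case in which a message reaches only some of the later cliques.

## References

[1] M. L. Fisher, G. L. Nemhauser, and L. A. Wolsey. An analysis of approximations for maximizing submodular set functions—II. In *Polyhedral Combinatorics*, pages 73–87, 1978.

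[2] B. Gharesifard and S. L. Smith. Distributed submodular maximization with limited information. *IEEE Transactions on Control of Network Systems*, 5(4):1635–1645, 2018.

[3] D. Grimsman, M. S. Ali, J. P. Hespanha, and J. R. Marden. The impact of information in distributed submodular maximization. *IEEE Transactions on Control of Network Systems*, 2019. arXiv:1807.10639.

[4] D. Grimsman, J. P. Hespanha, and J. R. Marden. Strategic information sharing in greedy submodular maximization. In *IEEE Conference on Decision and Control*, pages 2722–2727, 2018.

[5] D. Grimsman, M. R. Kirchner, J. P. Hespanha, and J. R. Marden. The impact of message passing in agent-based submodular maximization. In *IEEE Conference on Decision and Control*, 2020. arXiv:2004.03050.

[6] N. Buchbinder, M. Feldman, J. Naor, and R. Schwartz. Submodular maximization with cardinality constraints. In *SODA*, 2014.

[7] S. Dobzinski, N. Nisan, and S. Oren. Economic efficiency requires interaction. In *STOC*, 2014.

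[8] M. Feldman, A. Norouzi-Fard, O. Svensson, and R. Zenklusen. The one-way communication complexity of submodular maximization with applications to streaming and robustness. In *STOC*, 2020.

[9] M. Otto. Highly acyclic groups, hypergraph covers, and the guarded fragment. *Journal of the ACM*, 59(1), 2012. See also M. Otto, Acyclicity in finite groups and groupoids, arXiv:1806.08664, Sections 3 and 5.

[10] F. Canavoi and M. Otto. Cayley structures and common knowledge. arXiv:1909.11521, revised 2021.

[11] E. Hrushovski. A new strongly minimal set. *Annals of Pure and Applied Logic*, 62(2):147–166, 1993.

[12] M.-F. Balcan and N. J. A. Harvey. Learning submodular functions. In *STOC*, 2011.

[13] Z. Brakerski, Y. T. Kalai, J. Katz, and V. Vaikuntanathan. Overcoming the hole in the bucket: Public-key cryptography resilient to continual memory leakage. In *FOCS*, 2010.
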